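# A MINIMAX DESIGN FOR STOCHASTIC APPROXIMATION OF MINIMA IN ANY DIMENSION

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Fabian's form of the Kiefer-Wolfowitz procedure locates the point of minimum $\theta$ of a function $f$ on $R^k$ with mean square error of order $t^{-\beta}$. Here $t$ is the number of observations, $s$ is even and $\beta=s/(s+1)$. Among designs with $s/2$ points on each coordinate half-axis, Fabian (1968) found the one minimizing the variance term of the error. Erickson, Fabian and Mařík (1995) minimized the whole error among the same designs, with their scale left free.

We minimize the whole error over designs of symmetric differences with any number of points, in any directions, randomized or not. The criterion is the largest mean square error over functions with given curvature bounds and a given bound on the pure derivatives of order $s+1$ near $\theta$. For gains $a/j$, and differencing spans allowed to depend on $t$, Theorem 5.1 gives the exact asymptotic minimum for every $k$ and every even $s$. It is attained by an explicit design $d^*$ with equally spaced points, which takes two observations per step.

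For $s\ge4$, $d^*$ is strictly better by this criterion than both earlier designs, by a factor whose lower bound tends to $e^2/4$ as $s\to\infty$ (Corollary 5.3). No sequential procedure of any kind improves on it asymptotically by a factor of $2$, nor by more than $(4e)^{2/(s+1)}$, whatever the dimension (Theorem 5.2).

**2. Introduction.** The earlier designs were chosen by the limit of the normalized error at a single function $f$. That limit cannot rank larger designs. One additional point removes its bias term, and a longer span then makes it as small as we please. We therefore take the maximum over $f$ before passing to the limit.

The closest minimax result is that of Lam, Li and Zhang (2020), who estimate a gradient at a given point under a third-order Taylor bound. They prove that the central difference is the best linear estimate for $k=1$. For larger $k$ their bounds differ by a power of $k$, unless the signs of the weights are restricted. When all directional derivatives of order $s+1$ are bounded, the minimax error has order $(k^2/t)^\beta$, with constants left undetermined. The upper bound is due to Akhavan et al. (2024), and the lower bound to Zhang et al. (2026) and Loginov et al. (2026). As in Fabian (1968), we use only the pure derivatives, and the order will be $k(k/t)^\beta$.

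The differentiation formula behind $d^*$ is not new. It solves a problem of Stechkin (1967); see Arestov (1967), Domar (1968) and Buslaev (1981). The connection between such extremal problems and linear minimax estimation is also known [Donoho (1994)]. Our contribution is the exact optimality of the resulting recursion among designs in $R^k$, and its comparison, free of $k$, with all procedures.

We put $r=s+1$ and write $D$ and $H$ for the gradient and Hessian of $f$, $\partial_i$ for partial differentiation and $e_i$ for the unit vectors. Positive constants $\lambda<\Lambda$, $L$, $R$, $\epsilon$, $\sigma$ are fixed, as are $k$ and the even integer $s\ge2$.

ASSUMPTION 2.1. The function $f$ is twice continuously differentiable on $R^k$, with $\|H\|\le\Lambda$. There is a $\theta$ with $\|\theta\|\le R$ and

$$\lambda\|x-\theta\|^2\le (x-\theta)'D(x)\quad\text{for all }x. \tag{2.1.1}$$

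For $\|x-\theta\|<2\epsilon$ the derivatives $\partial_i^qf$, $q\le r$, exist and are continuous, and $|\partial_i^rf|\le L$. The class of these functions is denoted by $\mathcal F$.

ASSUMPTION 2.2. An observation $y(x)$ equals $f(x)$ plus an error. Given everything that precedes it, the error has mean $0$ and variance at most $\sigma^2$.

The *risk* $\mathcal R_t$ of a procedure that returns $\hat\theta$ after $t$ observations is the supremum of $E\|\hat\theta-\theta\|^2$ under these two assumptions. All our lower bounds use independent $N(0,\sigma^2)$ errors.

DEFINITION 2.3. A *design* is a joint distribution of finitely many pairs $(U_l,W_l)$, $l=1,\dots,J$, of vectors in $R^k$ such that

$$E\sum_l W_lU_l'=I,\qquad E\sum_l\|W_l\|^2(1+\|U_l\|^2)<\infty .$$

Given a gain $a>0$ and spans $c_1,\dots,c_n>0$, which may depend on $n$, put $X_1=0$ and

$$X_{j+1}=X_j-\frac aj\,Y_j,\qquad Y_j=\frac1{2c_j}\sum_{l}W_l\,[\,y(X_j+c_jU_l)-y(X_j-c_jU_l)\,]. \tag{2.3.1}$$

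The pairs are drawn independently at each step. The estimate is $X_{n+1}$, and $t=2Jn$.

This covers Fabian's designs. It also covers simultaneous perturbations [Spall (1992)] and the symmetric forms of the kernel methods of Polyak and Tsybakov (1990) and Dippon (2003).

The results involve the Favard constants

$$K_s=\frac4\pi\sum_{l\ge0}\frac{(-1)^l}{(2l+1)^{r}},\qquad K_r=\frac4\pi\sum_{l\ge0}\frac1{(2l+1)^{r+1}},$$

which satisfy $K_s\le4/\pi\le K_r$, and the quantities

$$N=\beta K_s/K_r,\qquad B=K_s/r, \tag{2.4}$$

$$Q=\lambda^{-2}k^{1+\beta}\sigma^{2\beta}L^{2/r}K_s^2K_r^{-2\beta},\qquad \rho=\beta^\beta(1-\beta)^{1-\beta}Q. \tag{2.5}$$

The letter $C$ denotes constants that do not depend on $n$, $j$, $f$ or the errors. The symbols $O$ and $o$ are uniform in $f$ and the errors.

**3. Preliminary lemmas.**

REMARK 3.1. Let $u_\nu=(\nu-\frac12)\pi$ for $\nu=1,2,\dots$. The Euler spline

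$$\varphi(u)=\frac4\pi\sum_{l\ge0}\frac{(-1)^l\sin(2l+1)u}{(2l+1)^{r+1}}$$

is odd, with $\varphi'(0)=K_s$ and $\varphi^{(r)}(u)=\pm\operatorname{sign}\cos u$. We have $|\varphi|\le K_r$, with equality only at the points $\pm u_\nu$, and $\varphi(u_\nu)=(-1)^{\nu-1}K_r$.

By $\psi$ we denote the convolution of $\varphi$ with an even $C^\infty$ probability density of small support. It is odd and periodic, $|\psi|\le K_r$, and $|\psi^{(r)}|\le1=|\psi^{(r)}(0)|$. As the support shrinks, $\psi'(0)\to K_s$.

The inequality of Kolmogorov (1939) states that, for smooth $g$ of compact support,

$$|g'(0)|\le K_s(\|g\|_\infty/K_r)^\beta\|g^{(r)}\|_\infty^{1-\beta}.$$

By the inequality between the arithmetic and geometric means,

$$|g'(0)|\le N\|g\|_\infty+B\|g^{(r)}\|_\infty. \tag{3.1.1}$$

The next lemma is the known formula mentioned in Section 2. We derive it in the form we need.

LEMMA 3.2. *With sums over all integers $l$, and removable singularities filled in, put*

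$$\Phi(\omega)=\frac{\sum_l(-1)^l(\omega+2l)^{-s}}{\sum_l(\omega+2l)^{-r}},\qquad v_\nu=\int_0^1\Phi(\omega)\sin(u_\nu\omega)\,d\omega. \tag{3.2.1}$$

*Then $(-1)^{\nu-1}v_\nu\ge0$ and $2\sum|v_\nu|=N$. There is a continuous $\kappa$ with $\int|\kappa|=B$ such that*

$$g'(0)=\sum_\nu v_\nu[g(u_\nu)-g(-u_\nu)]+\int\kappa\,g^{(r)} \tag{3.2.2}$$

*whenever $g^{(s)}$ is Lipschitz on the line. Both $v_\nu$ and $\kappa$ decrease exponentially.*

PROOF. By (3.1.1) and the Hahn-Banach and Riesz theorems, there are signed measures $\alpha,\alpha_1$ of total variation at most $N,B$ with

$$g'(0)=\int g\,d\alpha+\int g^{(r)}d\alpha_1$$

for smooth $g$ of compact support. Averaging with the identity for $-g(-u)$, we may take $\alpha$ odd. By a smooth cutoff, the identity extends to all smooth $g$ that are bounded together with their derivatives.

The choice $g(u)=e^{i\omega u}$ gives $i\omega=\hat\alpha(\omega)+(i\omega)^r\hat\alpha_1(\omega)$. Thus $\hat\alpha_1=O(|\omega|^{-s})$ is integrable, and $\alpha_1$ has a continuous density $\kappa$. Taking $g=\psi$ and letting $\psi\to\varphi$, we obtain

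$$K_s=\int\varphi\,d\alpha+\int\kappa\varphi^{(r)}\le NK_r+B=K_s .$$

Equality forces the total variations to be $N$ and $B$. It forces $\alpha$ to consist of masses $\pm v_\nu$ at $\pm u_\nu$, for some numbers with $(-1)^{\nu-1}v_\nu\ge0$. It also forces $\kappa\varphi^{(r)}\ge0$ almost everywhere, so that $\kappa(\pm u_\nu)=0$.

To identify these numbers, put $\Phi_0(\omega)=2\sum v_\nu\sin u_\nu\omega$. Then

$$\Phi_0(\omega+2)=-\Phi_0(\omega),\qquad \hat\kappa(\omega)=i^{-s}\omega^{-r}(\omega-\Phi_0(\omega)).$$

The continuous function $e^{-i\pi\omega/2}\sum_l(-1)^l\hat\kappa(\omega+2l)$ has period $2$. Its Fourier coefficients are multiples of the values $\kappa(\pm u_\nu)$, so it vanishes. This says that $\Phi_0=\Phi$ outside a discrete set, and (3.2.1) follows by orthogonality.

The periodic meromorphic function $\Phi$ is thus bounded on the real axis, and hence analytic in a strip around it. So $v_\nu$ decreases exponentially. Since $\Phi(\omega)=\omega+O(\omega^r)$ at $0$, the transform $\hat\kappa$ is also analytic in a strip, and is $O(|\omega|^{-s})$ there. A shift of contour shows that $\kappa$ decreases exponentially.

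Finally, if $g^{(s)}$ is Lipschitz, then $g$ and its first $r$ derivatives grow at most polynomially. Smoothing and cutoff give (3.2.2). ∎

DEFINITION 3.3. The design $d^*$ has $J=1$. Choose $i$ uniformly from $1,\dots,k$, choose $\nu$ independently with probability $\xi_\nu=2|v_\nu|/N$, and put

$$U=u_\nu e_i,\qquad W=(-1)^{\nu-1}kN e_i .$$

Formula (3.2.2) with $g(u)=u$ gives $2\sum v_\nu u_\nu=1$, so $EWU'=I$. With span $c$, the conditional mean of $Y_j$ at $X_j=x$ is $D(x)+b_c(x)$, where

$$b_c^{(i)}(x)=c^{-1}\sum_\nu v_\nu[f(x+cu_\nu e_i)-f(x-cu_\nu e_i)]-\partial_if(x).$$

LEMMA 3.4. *The following hold uniformly for $f\in\mathcal F$.*

(i) $\|b_c(x)\|\le Cc$ *for all $x$ and $c$.*

(ii) $|b_c^{(i)}(x)|\le(LB+o(1))c^s$ *as $c\to0$, for $\|x-\theta\|\le\epsilon$.*

(iii) $\|b_c(x)-b_c(\theta)\|=o(c^s)$ *as $c\to0$ and $\|x-\theta\|/c\to0$.*

PROOF. Part (i) follows from $\|H\|\le\Lambda$, $2\sum v_\nu u_\nu=1$ and $\sum|v_\nu|u_\nu^2<\infty$.

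We use twice an elementary fact. If a function and its $r$th derivative are bounded on $[-1,1]$, then its Taylor polynomial of degree $s$ at $0$ is bounded there, and so has bounded coefficients.

Let $\|x-\theta\|\le\epsilon$, let $c$ be small, and put $T=\epsilon/(2c)$ and $g(u)=f(x+cue_i)-f(x)$. Let $\tilde g$ agree with $g$ on $[-T,T]$ and be continued outside by the Taylor polynomials of degree $s$ at $\pm T$. Then $|\tilde g^{(r)}|\le Lc^r$. We have $|g(u)|\le C(1+u^2)$ and, by the fact just stated, $|\tilde g(u)|\le C(1+|u|^r)$.

Apply (3.2.2) to $\tilde g$. The terms with $u_\nu>T$ are exponentially small in $1/c$, so

$$b_c^{(i)}(x)=-c^s\int_{-T}^T\kappa(u)\,\partial_i^rf(x+cue_i)\,du+o(c^s). \tag{3.4.1}$$

This proves (ii).

For (iii), choose a smooth $\tilde\kappa$ of compact support with $\int|\kappa-\tilde\kappa|\le\eta$. For small $c$ and $\|z\|\le2$ put

$$G(z)=\int\tilde\kappa(u)\,\partial_i^rf(\theta+cz+cue_i)\,du=-c^{-r}\int\tilde\kappa^{(r)}(u)f(\theta+cz+cue_i)\,du .$$

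The first form gives $|G|\le L\int|\tilde\kappa|$. The second gives $|\partial_l^rG|\le L\int|\tilde\kappa^{(r)}|$ for every $l$. Hence the first derivatives of $G$ are bounded on $\|z\|\le1$ by a constant $C_\eta$. By (3.4.1),

$$c^{-s}|b_c^{(i)}(\theta+cz)-b_c^{(i)}(\theta)|\le2L\eta+\sqrt k\,C_\eta\|z\|+o(1).$$

Since $\eta$ is arbitrary, (iii) follows. ∎

LEMMA 3.5. *Let $f_n\in\mathcal F$ have gradients $D_n$ and points of minimum $\theta_n$, and let $\delta_n\downarrow0$. Along a subsequence, $D_n(\theta_n+\delta_nz)/\delta_n\to\bar Hz$ uniformly for bounded $z$, where $\bar H$ is symmetric and $\lambda I\le\bar H\le\Lambda I$.*

PROOF. The functions $g_n(z)=\delta_n^{-2}[f_n(\theta_n+\delta_nz)-f_n(\theta_n)]$ vanish at $0$ with their gradients, and their Hessians have norm at most $\Lambda$. A subsequence converges locally uniformly, with its gradients, to a function $g$.

On bounded sets $|\partial_i^rg_n|\le L\delta_n^{r-2}\to0$. So $g$ is a polynomial of degree less than $r$ in each variable separately, and hence a polynomial. Its gradient is $\Lambda$-Lipschitz, so $g(z)=\frac12z'\bar Hz$ with $\|\bar H\|\le\Lambda$. The lower bound follows from (2.1.1). ∎

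LEMMA 3.6. *Let $\lambda<\mu<\Lambda$. Let $g_\tau$ be $C^\infty$ functions with $|\partial_i^rg_\tau|\le1$, whose gradients and Hessians are bounded on $R^k$ uniformly in $\tau$. Put*

$$p_\tau(x)=Lh^rg_\tau(x/h),\qquad f_\tau(x)=\tfrac12\mu\|x\|^2-p_\tau(x).$$

*For small $h$, all $f_\tau$ belong to $\mathcal F$. Uniformly in $\tau$, their points of minimum satisfy $\theta_\tau=\mu^{-1}Lh^s\nabla g_\tau(0)+o(h^s)$.*

PROOF. The gradient of $p_\tau$ is $O(h^s)$ and its Hessian is $O(h^{s-1})$. So the Hessian of $f_\tau$ lies between $\lambda I$ and $\Lambda I$, and $|\partial_i^rf_\tau|\le L$. The equation $\mu\theta_\tau=Lh^s\nabla g_\tau(\theta_\tau/h)$ gives first $\theta_\tau=O(h^s)=o(h)$ and then the assertion. ∎

**4. Asymptotic risk of the design $d^*$.**

THEOREM 4.1. *Use $d^*$ with $a=1/\lambda$ and $c_j=c_0t^{-1/(2r)}(n/j)^\gamma$, where $c_0>0$ and $\gamma$ is $0$ or $1/(2r)$. Then*

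$$\limsup t^\beta\mathcal R_t\le\frac k{\lambda^2}\left[\frac{kN^2\sigma^2}{(1+2\gamma)c_0^2}+\frac{L^2B^2c_0^{2s}}{(1-\gamma s)^2}\right]. \tag{4.1.1}$$

PROOF. Put $c=c_0t^{-1/(2r)}$, $\delta=c^s$ and

$$Z_j=(X_j-\theta)/\delta,\quad M_j=E\|Z_j\|^2,\quad w_j=(n/j)^{\gamma s},\quad \bar b_j(z)=b_{c_j}(\theta+\delta z)/\delta .$$

Also put $V=k^2N^2\sigma^2c_0^{-2r}$ and $b=\sqrt k\,LB$. Note that $t=2n$, $c_j^s=\delta w_j$ and $c_j\le c_0j^{-1/(2r)}$.

The conditional mean of $\|Y_j\|^2$ is at most

$$k^2N^2\sigma^2/(2c_j^2)+C(\|X_j-\theta\|^2+c_j^2).$$

Since $c_j^2/\delta^2=o(n)$ uniformly in $j$, (2.1.1) and (2.3.1) give

$$M_{j+1}\le\Big(1-\frac2j+\frac C{j^2}\Big)M_j-\frac2{\lambda j}EZ_j'\bar b_j(Z_j)+\frac{n\,[V(j/n)^{2\gamma}+o(1)]}{\lambda^2j^2}. \tag{4.1.2}$$

We begin with a crude bound. By Lemma 3.4 (i) and (ii),

$$\|\bar b_j(z)\|\le Cw_j+Cc_j\|z\|, \tag{4.1.3}$$

and $w_j^2\le n/j$. So there is a $j_0\ge2$, independent of $n$ and $f$, such that

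$$M_{j+1}\le\Big(1-\frac5{4j}\Big)M_j+\frac{Cn}{j^2}\qquad (j_0\le j\le n).$$

For $j<j_0$ we have $M_{j+1}\le CM_j+Cn$, and $M_1\le Cn$. Induction yields

$$M_j\le Cn/j\qquad(j\le n+1). \tag{4.1.4}$$

Now choose, for each $n$, a function and errors for which $t^\beta E\|X_{n+1}-\theta\|^2$ is within $o(1)$ of $t^\beta\mathcal R_t$. Pass to a subsequence realizing the upper limit, and then to one given by Lemma 3.5. Fix $0<\eta<1$ and consider $\eta n\le j\le n$. Below, $C$ does not depend on $\eta$, and the $o$-terms are for fixed $\eta$, uniformly in these $j$.

In this range $M_j$ and $w_j$ are bounded, $c_j\to0$ and $\delta/c_j\to0$. Split expectations according as $\|Z_j\|\le T$ or not. On the first event use Lemmas 3.4 (iii) and 3.5. On the second use (4.1.3), (4.1.4) and $\|H\|\le\Lambda$. Letting $n\to\infty$ and then $T\to\infty$, we obtain

$$E(1+\|Z_j\|)\|\bar b_j(Z_j)-\bar b_j(0)\|=o(1),\qquad E\|D(X_j)/\delta-\bar HZ_j\|=o(1). \tag{4.1.5}$$

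By Lemma 3.4 (ii), $\|\bar b_j(0)\|\le bw_j+o(1)$. For large $j$ we have $\|I-\bar H/(\lambda j)\|\le1-1/j$. Taking expectations in (2.3.1), we get

$$j\|EZ_{j+1}\|\le(j-1)\|EZ_j\|+bw_j/\lambda+o(1).$$

Sum from $\lceil\eta n\rceil$ and bound the initial term by (4.1.4):

$$(j-1)\|EZ_j\|\le\frac{b\,jw_j}{\lambda(1-\gamma s)}+Cn\sqrt\eta+o(n).$$

Multiply (4.1.2) by $j(j-1)$ and insert (4.1.5) and the last bound. The result is

$$j(j-1)M_{j+1}\le(j-1)(j-2)M_j+\frac{2b^2jw_j^2}{\lambda^2(1-\gamma s)}+\frac{nV}{\lambda^2}\Big(\frac jn\Big)^{2\gamma}+Cnw_j\sqrt\eta+o(n).$$

Sum again, using (4.1.4) for the initial term, and divide by $n(n-1)$:

$$\limsup M_{n+1}\le\frac{b^2}{\lambda^2(1-\gamma s)^2}+\frac V{\lambda^2(1+2\gamma)}+C\sqrt\eta .$$

Since $\eta$ is arbitrary and $t^\beta\delta^2=c_0^{2s}$, this is (4.1.1). ∎

COROLLARY 4.2. *For $\gamma=0$ and $c_0^{2r}=sk\sigma^2/(LK_r)^2$, the right side of (4.1.1) equals $\rho$. For $\gamma=1/(2r)$ the spans do not depend on $n$, and the best $c_0$ makes the right side equal to $\chi_s\rho$, where*

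$$\chi_s=4^{1-\beta}(2-\beta)^{\beta-2}<1.09 .$$

PROOF. For positive $p$ and $q$,

$$\min_{c>0}(pc^{-2}+qc^{2s})=\frac{p^\beta q^{1-\beta}}{\beta^\beta(1-\beta)^{1-\beta}}, \tag{4.2.1}$$

with the minimum at $c^{2r}=p/(sq)$. By (2.4), $N^\beta B^{1-\beta}=\beta^\beta(1-\beta)^{1-\beta}K_sK_r^{-\beta}$. Substitution gives both values.

Finally, $\log\chi_s=x\log4-(1+x)\log(1+x)$ with $x=1/r$. This increases on $[0,\frac13]$, and $\chi_2=1.081\ldots$. ∎

**5. The design minimizing the asymptotic risk.**

THEOREM 5.1. *Under Assumptions 2.1 and 2.2, for every design, every $a>0$ and every choice of spans, the procedure (2.3.1) satisfies*

$$\liminf t^\beta\mathcal R_t\ge\rho. \tag{5.1.1}$$

*For the design $d^*$, with $a=1/\lambda$ and*

$$c_1=\dots=c_n=\left[\frac{sk\sigma^2}{L^2K_r^2\,t}\right]^{1/(2r)},$$

*we have $\lim t^\beta\mathcal R_t=\rho$.*

PROOF. By Corollary 4.2 only (5.1.1) needs proof. Apply Lemma 3.6 with

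$$g_\tau(x)=\psi(\tau'x),\qquad \tau\in\{-1,1\}^k.$$

Each of these functions is nearly extremal along all the axes at once, while its size does not grow with $k$. We have

$$|p_\tau|\le A=LK_rh^r,\qquad \theta_\tau=\vartheta\tau+o(h^s),\qquad \vartheta=L\psi'(0)h^s/\mu .$$

For a constant $z>0$, determine $h$ by $tA^2=zk\sigma^2$. Then

$$t^\beta k\vartheta^2=z^\beta Q\,[\lambda\psi'(0)/(\mu K_s)]^2. \tag{5.1.2}$$

Take $f=f_\tau$ and write $Y_j=\mu X_j-P_j(X_j)+\zeta_j+\varepsilon_j$, where

$$P_j(x)=\frac1{2c_j}E\sum_lW_l[p_\tau(x+c_jU_l)-p_\tau(x-c_jU_l)].$$

Here $\varepsilon_j$ is the contribution of the errors of observation, and $\zeta_j$ is the centered contribution of the random choice of the pairs. These are mutually orthogonal, square integrable martingale differences, and

$$E\|\varepsilon_j\|^2=\frac{\sigma^2}{2c_j^2}E\sum_l\|W_l\|^2 .$$

The bounds on the derivatives of $p_\tau$ give, whatever $c_j$ is,

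$$\|P_j(x)\|\le Ch^s,\qquad\|P_j(x)-P_j(0)\|\le Ch^{s-1}\|x\|. \tag{5.1.3}$$

Put $\Pi_j=\prod_{i=j}^n(1-a\mu/i)$ and $\omega_j=(a/j)\Pi_{j+1}$, so that $|\omega_j|\le Cj^{a\mu-1}n^{-a\mu}$. Solving (2.3.1) gives

$$\Pi_jX_j=\sum_{i<j}\omega_i[P_i(X_i)-\zeta_i-\varepsilon_i]\qquad(j\le n+1). \tag{5.1.4}$$

We compare $X_{n+1}$ with

$$\bar X=x_\tau-\sum_j\omega_j(\zeta_j+\varepsilon_j),\qquad x_\tau=\sum_j\omega_jP_j(0).$$

Write $\|\cdot\|_2$ for the root mean square norm. Put $\Delta_\tau=\|\bar X-\vartheta\tau\|_2$ and $S^2=\sum_j\omega_j^2E\|\varepsilon_j\|^2$; the latter does not depend on $\tau$. By orthogonality,

$$\Delta_\tau^2=\|x_\tau-\vartheta\tau\|^2+\sum_j\omega_j^2E\|\zeta_j+\varepsilon_j\|^2\ge\|x_\tau-\vartheta\tau\|^2+S^2. \tag{5.1.5}$$

Let Av denote the average over $\tau$. The coordinates of $\tau$ are orthonormal under Av, so Bessel's inequality gives

$$\|\operatorname{Av}\tau p_\tau(x)\|\le A\quad\text{for every }x\in R^k.$$

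Since $p_\tau$ is odd, $P_j(0)=c_j^{-1}E\sum_lW_lp_\tau(c_jU_l)$. By the Schwarz inequality,

$$\operatorname{Av}\tau'x_\tau\le A\sum_j\frac{|\omega_j|}{c_j}E\sum_l\|W_l\|\le\frac{A\sqrt{2Jn}}{\sigma}S=\sqrt{zk}\,S .$$

Consequently, by (5.1.5),

$$k\vartheta=\operatorname{Av}\tau'(\vartheta\tau-x_\tau)+\operatorname{Av}\tau'x_\tau\le\sqrt k\,(\operatorname{Av}\|x_\tau-\vartheta\tau\|^2)^{1/2}+\sqrt{zk}\,S\le[k(1+z)\operatorname{Av}\Delta_\tau^2]^{1/2}.$$

Thus for some $\tau$,

$$\Delta_\tau^2\ge k\vartheta^2/(1+z). \tag{5.1.6}$$

It remains to return from $\bar X$ to $X_{n+1}$. Fix $0<\eta<1$. For large $n$ and $j\ge\eta n$, the product $\Pi_j$ is bounded away from $0$. So (5.1.3), (5.1.4) and the equality in (5.1.5) give $\|X_j\|_2\le C_\eta(\Delta_\tau+h^s)$.

Now $X_{n+1}-\bar X=\sum_j\omega_j[P_j(X_j)-P_j(0)]$. Use the first bound in (5.1.3) for $j<\eta n$ and the second for the remaining $j$:

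$$\|X_{n+1}-\bar X\|_2\le C\eta^{a\mu}h^s+C_\eta h^{s-1}(\Delta_\tau+h^s).$$

Since $\eta$ is arbitrary and $s\ge2$,

$$\|X_{n+1}-\theta_\tau\|_2\ge(1-o(1))\Delta_\tau-o(h^s).$$

Combine this with (5.1.2) and (5.1.6), and let $\mu\downarrow\lambda$ and $\psi'(0)\to K_s$. We obtain $\liminf t^\beta\mathcal R_t\ge Qz^\beta/(1+z)$. For $z=s$ this is (5.1.1). ∎

In the next theorem a *sequential procedure* may choose each point of observation, and the final estimate, as any measurable function of the earlier observations and of an independent random element. It may depend on $t$.

THEOREM 5.2. *Under Assumptions 2.1 and 2.2, every sequential procedure satisfies $\liminf t^\beta\mathcal R_t\ge\rho/\Gamma_s$, where*

$$\Gamma_s=\min\{\,2\beta^\beta(1-\beta)^{1-\beta}(0.553)^{-\beta},\ (4e)^{2/r}\,\}. \tag{5.2.1}$$

*This factor does not depend on $k$. It is less than $2$ for every even $s$, and it tends to $1$ as $s\to\infty$.*

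PROOF. For the first bound take the functions of the preceding proof, with $z=0.553$ and $\tau$ uniformly distributed. We count mutual information, as Raginsky and Rakhlin (2011) do in convex optimization.

Given the past, the Kullback-Leibler divergence of an observation from the law it would have with $p_\tau=0$ is at most $A^2/(2\sigma^2)$. By the chain rule, the information between $\tau$ and the data is at most $tA^2/(2\sigma^2)=zk/2$.

Let $\pi_i$ be the posterior mean of $\tau_i$. The information between $\tau_i$ and the data is $\frac12E\,\Xi(\pi_i^2)$, where

$$\Xi(x)=(1+\sqrt x)\log(1+\sqrt x)+(1-\sqrt x)\log(1-\sqrt x)=\sum_{l\ge1}\frac{x^l}{l(2l-1)}.$$

The $\tau_i$ are independent, so these $k$ informations add up to at most $zk/2$. The function $\Xi$ is convex and increasing, and $\Xi(\frac12)>0.553$. Hence $k^{-1}\sum E\pi_i^2\le\frac12$.

The Bayes risk for estimating $\vartheta\tau$ is therefore $\vartheta^2\sum(1-E\pi_i^2)\ge k\vartheta^2/2$. Since $\theta_\tau=\vartheta\tau+o(h^s)$, (5.1.2) gives, after the same passage to the limit as before,

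$$\liminf t^\beta\mathcal R_t\ge\tfrac12(0.553)^\beta Q .$$

For the second bound take $\tau\in[-1,1]^k$ and

$$g_\tau(x)=\frac re\,\sin\Big(\frac{\tau'x}r\Big)\Psi(x),\qquad\Psi(x)=\frac{\sin\|x\|}{\|x\|}=\int_0^1\cos(w\|x\|)\,dw .$$

A common radial factor is also used by Zhang et al. (2026). Ours is chosen so that its high derivatives are small.

Along any line, parametrized by length, $\cos(w\|x\|)$ is an entire function of exponential type $w$, bounded by $1$ on the real axis. By Bernstein's inequality its $q$th derivative is at most $w^q$ in absolute value. So the gradients and Hessians of the $g_\tau$ are uniformly bounded. By Leibniz's rule,

$$|\partial_i^rg_\tau|\le\frac re\int_0^1(w+1/r)^r\,dw\le\frac{(1+1/r)^r}e<1 .$$

Lemma 3.6 applies and gives $\theta_\tau=\vartheta\tau+o(h^s)$, now with $\vartheta=Lh^s/(e\mu)$.

The gradient of $g_\tau(x)$ with respect to $\tau$ has norm at most $\|x\|\,|\Psi(x)|/e\le1/e$. Determine $h$ by $t(Lh^r/e)^2=zk\sigma^2$, with $z=s\pi^2$. The Fisher information matrix $\mathcal I(\tau)$ of the whole sequential experiment then has trace at most $zk$.

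Give the $\tau_i$ independent prior densities $\cos^2(\pi\tau_i/2)$, each of Fisher information $\pi^2$. The van Trees inequality [Gill and Levit (1995)] states that any estimate $T$ satisfies $E(T_i-\tau_i)^2\ge1/(E\mathcal I_{ii}+\pi^2)$. By convexity, $E\|T-\tau\|^2\ge k/(z+\pi^2)$. Letting $\mu\downarrow\lambda$, we obtain

$$\liminf t^\beta\mathcal R_t\ge\lambda^{-2}k^{1+\beta}\sigma^{2\beta}(L/e)^{2/r}\frac{z^\beta}{z+\pi^2}=\frac{\rho}{K_s^2K_r^{-2\beta}(e\pi)^{2/r}} .$$

Since $K_s\le4/\pi\le K_r$, the last denominator is at most $(4e)^{2/r}$.

The first expression in (5.2.1) is less than $1.58$ for $s=2$ and less than $1.95$ for $s=4$. The second is less than $1.98$ for $s\ge6$. ∎

We now compare $d^*$ with the earlier designs. These have $m=s/2$ points $0<\tilde u_1<\dots<\tilde u_m$, proportions of observations $\tilde\xi_\nu$, and weights determined by $2\sum_\nu\tilde v_\nu\tilde u_\nu^{2i-1}=\delta_{i1}$, $i=1,\dots,m$.

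COROLLARY 5.3. *Use any such design with $2a\lambda>\beta$ and $c_j=c_0(2Jj)^{-1/(2r)}$, as in Fabian (1968). Then*

$$\liminf t^\beta\mathcal R_t\ge G_s\chi_s\rho,\qquad G_s=\left[\frac{r\,K_r^{\beta}}{(2^sr!)^{1/r}K_s}\right]^2,$$

*whereas $d^*$ achieves $\limsup t^\beta\mathcal R_t\le\chi_s\rho$ with spans of the same form. We have $G_2=1$, $G_s>1$ for $s\ge4$, and $G_s\to e^2/4$.*

PROOF. Apply Lemma 3.6 to the single function $g(x)=\sum_i[\psi(x_i)-\psi'(0)x_i]$, with a fixed small $h$. This gives an $f\in\mathcal F$ with $\theta=0$, $H(\theta)=\mu I$ and $|\partial_i^rf(\theta)|=L$. For this $f$, Corollary 4.4 of Fabian (1968), rewritten to count single observations, states that

$$\lim t^\beta E\|X_{n+1}-\theta\|^2=ka^2\left[\frac{k\tilde N^2\sigma^2}{(2a\mu-\beta)c_0^2}+\frac{L^2\tilde B^2c_0^{2s}}{(a\mu-\beta/2)^2}\right],$$

where $\tilde N^2=4\sum\tilde v_\nu^2/\tilde\xi_\nu$ and $\tilde B=\prod\tilde u_\nu^2/r!$.

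Minimize over $c_0$ by (4.2.1), and then over $a$; the minimum is at $a\mu=1$. Letting $\mu\downarrow\lambda$, we get

$$\liminf t^\beta\mathcal R_t\ge\chi_s\rho\,\big[\tilde N^\beta\tilde B^{1-\beta}/(N^\beta B^{1-\beta})\big]^2. \tag{5.3.1}$$

The theorem of Erickson, Fabian and Mařík (1995) states that $2\sum|\tilde v_\nu|\ge m$ when $\prod\tilde u_\nu=1$. Since $\tilde N\ge2\sum|\tilde v_\nu|$, rescaling gives $\tilde N^\beta\tilde B^{1-\beta}\ge m^\beta(r!)^{-1/r}$. This is the asserted bound.

The value $G_2=1$ follows from $K_2=\pi^2/8$ and $K_3=\pi^3/24$. In general $G_s^{r/2}\ge(\pi/4)\,r^r/(2^{r-1}r!)$. The right side increases with $r$ and exceeds $1$ at $r=5$. The limit follows from Stirling's formula. ∎

EXAMPLE 5.4. For $s=2$, $d^*$ is the central difference in a randomly chosen coordinate. For $s=4$, put $y=\pi\omega/2$ and $q=5-2\sqrt6$. Then

$$\Phi(\omega)=\frac{\sin y\,(6-\sin^2y)}{\pi(3-\sin^2y)},\qquad 2\pi v_\nu=\delta_{\nu1}+\tfrac32(1-q)(-q)^{\nu-1},\qquad N=\frac5{2\pi}.$$

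The points are proportional to $1,3,5,7,\dots$, and

$$\xi=[0.93939,\ 0.05449,\ 0.00550,\ 0.00056,\ \dots].$$

The table gives the squared ratio in (5.3.1), to two decimals. For the design of Fabian (1968), $\tilde N=s-1$ and $\tilde B=2^{2-s}/r!$.

| $s$ | 2 | 4 | 6 | 10 | $\infty$ |
|---|---|---|---|---|---|
| Fabian (1968) | 1 | 1.22 | 1.33 | 1.45 | 1.85 |
| Erickson, Fabian and Mařík (1995) | 1 | 1.11 | 1.22 | 1.36 | 1.85 |

REMARK 5.5. Fabian (1968) notes that the optimal proportions can only be approximated in practice. Drawing the point at random, as $d^*$ does, realizes them exactly. The points $u_\nu$ are unbounded, but their probabilities decrease exponentially.

All limits above are taken with $k$ and $s$ fixed. We do not claim that $d^*$ is the only optimal design in $R^k$. The exact minimax constant among all sequential procedures remains undetermined; Theorems 5.1 and 5.2 place it between $\rho/\Gamma_s$ and $\rho$.
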